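# Privacy Amplification by Iteration with Noiseless Heads in Federated Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated multi-task learning perturbs the shared layers of a model and trains each client's head without noise. For smooth convex losses on a bounded domain, a model without heads stops losing privacy after a burn-in, provided that the intermediate iterates stay hidden. In this work, we ask how much of this amplification survives the heads, which can record the hidden iterates and feed them back later. In Gaussian differential privacy, essentially none does: composition is tight until it meets the trivial one-round bound. Yet the shared model of a uniformly random round is private for every training length. We determine its worst-case privacy profile up to logarithmic factors. It is $\min\{1,\theta,\theta^2/(\varepsilon+\varepsilon^3)\}$, where $\theta$ is the privacy parameter of $R^4$ composed rounds and $R$ is the diameter of the domain in units of the noise. Releasing a noisy average of the last iterates restores a Gaussian guarantee, with the optimal parameter $\theta^{1/3}$. All bounds are free of the dimensions, and the matching lower bounds hold under full participation.

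## 1 Introduction

A shared representation is often trained so that it can be handed to someone else. The recipient sees one model and none of the messages that produced it. A privacy analysis by composition charges for all of these messages, so its bound grows with the training length.

Privacy amplification by iteration removes this growth. Let $\sigma$ be the noise multiplier and $R$ the diameter of the domain divided by the noise standard deviation. For smooth convex losses, the last iterate of noisy gradient descent satisfies Gaussian differential privacy (GDP) with parameter $O(\sqrt{R/\sigma})$, however long it runs [3, 4]. The proofs use noise in every coordinate.

The algorithm DPFedMTL of Wu, Chen and Wang [1] perturbs only the shared layers. This is why its convergence bounds involve only the shared dimension. Its privacy is analyzed by composition, and the heads play no part in that analysis because they are never sent. Once the iterates are hidden, however, the heads matter. The heads of the *other* clients see every iterate, receive no noise, and influence the released model.

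In this paper, we determine how much these heads make the released model leak. Let $p$ be the client sampling rate and $\theta=pR^2\sqrt{e^{1/\sigma^2}-1}$. Our contributions are as follows.

- **A guarantee for every training length.** The shared model of a random round is $(\varepsilon,\delta)$-private with $\delta=\widetilde O(\min\{1,\theta,\theta^2/(\varepsilon+\varepsilon^3)\})$ (Theorem 4.1). Quadratic losses attain this whole curve for $\varepsilon\lesssim R^2$ (Theorem 5.1).
- **Failure of Gaussian amplification.** Even for fixed smooth convex losses, the GDP parameter of round $T$ can be of order $\min\{\sqrt T/\sigma,R\}$, once this quantity exceeds a logarithmic threshold (Theorem 5.2).
- **A repair that leaves the heads noiseless.** An average of the last iterates, perturbed once more, has GDP parameter $O((R^2/\sigma)^{1/3})$, and this order is optimal for such averages (Theorems 4.2 and 5.1).

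Table 1 expresses the results as noise requirements.

| Released model | Guarantee for all $T$ | Required $\sigma$ |
|---|---|---|
| No heads, last round [3, 4] | $1$-GDP | $\Lambda^{1/2}$ |
| Heads, last or random round | $1$-GDP | $\Lambda$ |
| Heads, random round | $(1,\delta)$-DP, small $\delta$ | $\min\{\Lambda,\Lambda^{2/3}\delta^{-1/6}\}$ |
| Heads, noisy average | $1$-GDP | $\Lambda^{2/3}$ |

*Table 1: Worst-case noise multipliers, up to logarithmic factors, in the full-participation setting of Section 5. Here $\Lambda=R\sigma$ is the diameter divided by one client's largest effect on a round, so it does not depend on the noise.*

## 2 Background and Related Work

**Private Personalization.** The methods of [1, 7, 8] keep part of the model local and protect the whole sequence of shared updates. The accounting in [1] uses GDP [5] and the approximate composition parameter $p\sqrt{T(e^{1/\sigma^2}-1)}$ of [6]. Our $\theta$ is this expression at $T=R^4$.

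**Amplification by Iteration.** The phenomenon, and the use of random stopping, come from Feldman et al. [2]. Altschuler and Talwar [3] found the tight plateau for convex losses, and Bok, Su and Altschuler [4] obtained it in GDP. Extensions to non-convex losses [9, 10] and federated averaging [11] perturb the entire state. The closest work with unperturbed variables is that of Chan, Xie and Zhao [12] on ADMM, where two rounds of primal noise also mask the dual variable. Our heads may be coupled arbitrarily weakly to the noise, so no fixed number of rounds masks them. We know of no earlier hidden-iterate analysis in this setting.

**Lower Bounds.** Annamalai [13] encodes the training history in the last iterate through a non-convex loss. Our losses are convex. The history is stored in a head that performs a biased random walk, like the iterate in the lower bound of [3].

**Coupling Methods.** Steering one process toward another and paying by a change of measure is a standard idea [14], also used for degenerate noise [15]. Our coupling is the shifted interpolation of [4], restricted to the shared block. It need not bring the two processes together. We combine it with a dyadic variance recursion in the style of Peligrad and Utev [16].

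## 3 Federated Multi-task Learning with Hidden Iterates

This section fixes the assumptions, the algorithm and the threat model. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 3.1 Setup

There are $M$ clients. Client $i$ has a head $u_i\in\mathcal U_i$, and all clients share $w\in\mathcal W\subset\mathbb R^d$. These sets are compact and convex. In round $t$, client $i$ uses a loss $f_i^t(u_i,w)$. The losses are *full-batch* if they do not depend on $t$, and *cyclic* if they are periodic in $t$, as when local batches are visited in order.

Put $K=pM$ and fix an integer $\bar K$ with $K\le\bar K\le M$.

**Assumption 3.1 (Convexity and Smoothness).** Each $f_i^t$ is jointly convex and $L$-smooth on the ambient space. The step size satisfies $\eta L\le 2K/\bar K$.

**Assumption 3.2 (Bounded Shared Gradient).** $\|\partial_wf_i^t\|\le B$ on $\mathcal U_i\times\mathcal W$.

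**Assumption 3.3 (Bounded Domain).** The set $\prod_i\mathcal U_i\times\mathcal W$ has diameter at most $D$ in the norm
$$\|(u,w)\|^2=\|w\|^2+\frac1K\sum_i\|u_i\|^2. \tag{1}$$

### 3.2 The Algorithm

Let $S=\eta B/K$ and $s=\sigma S$. We write $\Pi$ for projection onto the relevant domain.

> **Algorithm 1.** Start from a fixed point of the domain. For $t=0,\dots,T-1$:
>
> 1. Include each client in $I_t$ independently with probability $p$. If $|I_t|>\bar K$, replace $I_t$ by $\emptyset$.
> 2. **Task-specific layers.** For $i\in I_t$, set $u_i^{t+1}=\Pi\big(u_i^t-\eta\,\partial_uf_i^t(u_i^t,w^t)\big)$. The other heads are unchanged.
> 3. **Shared layers.** With fresh $Z_t\sim\mathcal N(0,I_d)$, set
> $$w^{t+1}=\Pi\Big(w^t-\frac\eta K\sum_{i\in I_t}\partial_wf_i^t(u_i^t,w^t)+sZ_t\Big).$$

This is DPFedMTL with aggregation in every round and the noise placed on the aggregate. We have added the projection, which is needed for a plateau even without heads [3]. We have also added the cap $\bar K$, which is inactive when $\bar K=M$.

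### 3.3 Privacy of the Released Model

Two datasets are neighbors if they differ in the loss sequence of one client. The adversary sees only the released shared model. Write $P,P'$ for the laws of two neighboring runs, and set
$$\delta_t(\varepsilon)=\sup_A\big[P(w^t\in A)-e^\varepsilon P'(w^t\in A)\big],\qquad \bar\delta_T(\varepsilon)=\frac1T\sum_{t=1}^T\delta_t(\varepsilon).$$
Let $\tau$ be independent and uniform on $\{1,\dots,T\}$. Releasing $(\tau,w^\tau)$ is $(\varepsilon,\delta)$-DP exactly when $\bar\delta_T(\varepsilon)\le\delta$ for all neighbors.

A release is $\mu$-GDP if $P(A)\le\Phi(\Phi^{-1}(P'(A))+\mu)$ for all neighbors and events, where $\Phi$ is the standard normal distribution function. Both kinds of inequality survive averaging, so we may prove them conditionally.

Our bounds are stated in terms of
$$R=\frac Ds,\qquad \rho=p^2(e^{1/\sigma^2}-1),\qquad \theta=R^2\sqrt\rho,\qquad \varphi(\varepsilon)=\min\Big\{1,\theta,\frac{\theta^2}{\varepsilon+\varepsilon^3}\Big\}.$$
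We assume $\sigma\ge1$ and $R\ge1$ unless stated otherwise.

## 4 Privacy Analysis

We first show that a small feedback on the shared block keeps two runs close in most rounds. We then use this to bound the memory of the shared layers, and finally account for privacy. In the proofs, lengths are measured in units of $s$.

### 4.1 Subspace Decomposition

Let $j$ be the client whose data differ. Let $x_t$ consist of $w^t$ and all heads except that of $j$. We identify $\mathbb R^d$ with the shared block.

Throughout this section we condition on the sampling coins of the other clients. We also condition on the coin of $j$ in those rounds where exactly $\bar K$ others are drawn. This information has the same law in both runs.

**Lemma 4.1 (Reduction).** *There are nonexpansive maps $\Psi_t$, common to both runs, such that*
$$x_{t+1}=\Pi(\Psi_t(x_t)+Y_t),\qquad Y_t=Z_t+\beta_ta_t\in\mathbb R^d. \tag{2}$$
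*Here $a_t$ is determined by the past and $\|a_t\|\le1/\sigma$. The variable $\beta_t$ is a fresh Bernoulli variable with mean $0$ or $p$. The state space has diameter at most $R$.*

*Proof.* The conditioning determines $J_t=I_t\setminus\{j\}$. Client $j$ takes part with probability $p$ if fewer than $\bar K$ others are drawn, and otherwise does not take part. Its contribution has norm at most $S/s=1/\sigma$.

The other clients perform a gradient step, for the inner product of (1), on $K^{-1}\sum_{i\in J_t}f_i^t$. This function is convex. It is $(L\bar K/K)$-smooth because
$$\frac1K\sum_{i\in J_t}(\|u_i\|^2+\|w\|^2)\le\frac{\bar K}K\|(u,w)\|^2.$$
By Assumption 3.1 the step is nonexpansive. Projection in the norm (1) acts block by block. ∎

We call $Y_t$ the *input* and write $\psi_t$ for the shared block of $\Psi_t$. Thus $w^{t+1}=\Pi(\psi_t(x_t)+Y_t)$.

**Lemma 4.2 (Decay under Feedback).** *Let $0<\lambda\le1$, and let $x_t$ follow (2) with arbitrary inputs. Starting at any time from any state, define*
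$$g_t=\psi_t(x_t)-\psi_t(\tilde x_t),\qquad \tilde x_{t+1}=\Pi(\Psi_t(\tilde x_t)+Y_t+\lambda g_t).$$
*Then $\sum_t\|g_t\|^2\le R^2/\lambda$, and hence $\sum_t\|\lambda g_t\|^2\le\lambda R^2$.*

*Proof.* The vector $g_t$ is the orthogonal projection of $\Psi_t(x_t)-\Psi_t(\tilde x_t)$ onto the shared block. Therefore
$$\|x_{t+1}-\tilde x_{t+1}\|^2\le\|\Psi_t(x_t)-\Psi_t(\tilde x_t)\|^2-\lambda(2-\lambda)\|g_t\|^2\le\|x_t-\tilde x_t\|^2-\lambda\|g_t\|^2.$$
Sum over $t$. ∎

### 4.2 Privacy of the Inputs

Write $\chi(Q\|Q')=\int(dQ/dQ')^2\,dQ'$. Cauchy–Schwarz gives
$$Q(A)^2\le\chi(Q\|Q')\,Q'(A). \tag{3}$$
Suppose that $H\ge0$ has mean $V$ and variance at most $\Sigma^2V$ under $Q'$. Cauchy–Schwarz also gives $|\mathbb E_QH-V|\le\Sigma\sqrt{V(\chi-1)}$, so
$$\big|\sqrt{\mathbb E_QH}-\sqrt V\big|\le\Sigma\sqrt{\chi(Q\|Q')-1}. \tag{4}$$

**Lemma 4.3 (Privacy per Block).** *Consider $n$ consecutive rounds, conditionally on their past. Let $\Gamma$ be the law of $n$ independent standard Gaussian vectors. Let $v_t$ be a function of the earlier inputs, with $\sum_t\|v_t\|^2\le E$ for every input sequence. Then*
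$$\chi(Y\|\Gamma)\le e^{n\rho},\qquad \chi(\Gamma\|Y)\le e^{n\rho},\qquad \chi(Y+v\|\Gamma)\le e^{4n\rho+3E}.$$
*For $n=1$ the first bound improves to $1+\rho$. If the inputs are $Z_t$, then $\chi(Z+v\|\Gamma)\le e^E$.*

*Proof.* Consider one round with fixed $a$ and $v$, where $\|a\|\le1/\sigma\le1$. The case $\mathbb E\beta_t=0$ corresponds to $a=0$. Put $G=e^{\langle a,Z\rangle-\|a\|^2/2}$ and $r=1-p+pG$. We have
$$\mathbb E(G-1)^2=\mathbb E[(G-1)^2/G]=e^{\|a\|^2}-1.$$
Hence $\mathbb Er^2\le1+\rho$. Since $1/r\le1-p+p/G$, also
$$\mathbb E[1/r]=1+\mathbb E[(r-1)^2/r]\le1+\rho.$$
For the shifted input, put $\xi=\langle a,v\rangle$. Direct integration gives
$$\chi=e^{\|v\|^2}\big[(1-p+pe^\xi)^2+p^2e^{2\xi}(e^{\|a\|^2}-1)\big],$$
which equals $e^{\|v\|^2}$ when $a=0$. By Hoeffding's lemma, the first term in brackets is at most $e^{2p\xi+\xi^2/4}\le e^{\rho+2\|v\|^2}$. The second is at most $3\rho e^{\|v\|^2}$. So $\chi\le e^{4\rho+3\|v\|^2}$.

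The histories of $Y$ and $Y+v$ determine each other. Given the history, $v_t$ is fixed and the next input is a mixture over $a$ of the laws above. Convexity of $\chi$ preserves the one-round bounds. Multiplying them by successive conditioning, and using the pathwise bound on $\sum_t\|v_t\|^2$, proves the lemma. ∎

### 4.3 Memory of the Shared Layers

The *idle chain* is (2) with inputs $Z_t$. Fix events $A_1,A_2,\dots$. For an interval $I$ of rounds, define
$$h_t(x)=\Pr[\Pi(\psi_t(x)+Z)\in A_{t+1}],\qquad H_I=\sum_{t\in I}h_t(x_t),\qquad V_I(x)=\mathbb E_xH_I.$$
The subscript $x$ refers to the idle chain started from $x$ at the beginning of $I$.

The heads may mix arbitrarily slowly. The next lemma shows that visits of the shared layers to any events nevertheless fluctuate as if they came in clusters of size about $R^4$ at most.

**Lemma 4.4 (Bounded Memory).** *Let $\Sigma_k=4R^2(k+1)^2$ for integers $k\ge0$. If $|I|\le2^k\lceil R^4\rceil$, then for all states $x,\tilde x$,*
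$$\operatorname{Var}_xH_I\le\Sigma_k^2\,V_I(x), \tag{5}$$
$$\big|\sqrt{V_I(x)}-\sqrt{V_I(\tilde x)}\big|\le2R\sqrt{\Sigma_k}. \tag{6}$$

*Proof.* For $k=0$, (5) follows from $0\le H_I\le2R^4$. We show that (5) at level $k$ implies (6) at level $k$, and that together they imply (5) at level $k+1$. Write $\Sigma=\Sigma_k$.

*From (5) to (6).* A function $h(m)=\Pr[m+Z\in A]$ satisfies
$$\|\nabla h\|=\|\mathbb E[Z1_A(m+Z)]\|\le\sqrt h,$$
so $\sqrt h$ is $\frac12$-Lipschitz. Run Lemma 4.2 from $x$ and $\tilde x$ with inputs $Z_t$ and $\lambda=1/\Sigma$. Let $\tilde H_I=\sum_{t\in I}h_t(\tilde x_t)$. Minkowski's inequality gives
$$\sqrt{V_I(x)}\le\sqrt{\mathbb E\tilde H_I}+\tfrac12R\sqrt\Sigma.$$
The process $\tilde x_t$ has inputs $Z_t+\lambda g_t$. By Lemma 4.3, their law satisfies $\chi-1\le e^{R^2/\Sigma}-1\le2R^2/\Sigma$. Now (4) and (5) give
$$\sqrt{\mathbb E\tilde H_I}\le\sqrt{V_I(\tilde x)}+\sqrt2\,R\sqrt\Sigma.$$
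Adding the two bounds, and exchanging $x$ and $\tilde x$, proves (6).

*Doubling the interval.* Split an interval of level $k+1$ into consecutive intervals $I_1,I_2$ of level $k$. Let $X$ be the state at the start of $I_2$. Put $V_1=V_{I_1}(x)$ and $V_2=\mathbb EV_{I_2}(X)$. With an independent copy $X'$, (6) gives
$$\operatorname{Var}V_{I_2}(X)=\tfrac12\mathbb E\big(V_{I_2}(X)-V_{I_2}(X')\big)^2\le8R^2\Sigma V_2.$$
By the law of total variance,
$$\begin{aligned}
\operatorname{Var}_xH_I&=\operatorname{Var}\big(H_{I_1}+V_{I_2}(X)\big)+\mathbb E\operatorname{Var}_XH_{I_2}\\
&\le\big(\Sigma\sqrt{V_1}+3R\sqrt{\Sigma V_2}\big)^2+\Sigma^2V_2\\
&\le\big(\Sigma+3R\sqrt\Sigma\big)^2(V_1+V_2).
\end{aligned}$$
Finally, $V_1+V_2=V_I(x)$ and $\Sigma+3R\sqrt\Sigma\le(\sqrt\Sigma+2R)^2=\Sigma_{k+1}$. ∎

### 4.4 Privacy Accounting

#### 4.4.1 A Random Round

**Theorem 4.1 (Privacy Profile).** *Let $\ell=\log(e+1/\theta)$. For all neighbors, all $T$ and all $\varepsilon>0$,*
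$$\bar\delta_T(0)\le C\theta\ell^2,\qquad \bar\delta_T(\varepsilon)\le\frac{C\theta^2\ell^4}{1-e^{-\varepsilon}}, \tag{7}$$
$$\bar\delta_T(\varepsilon)\le\frac{C\theta^2}{\varepsilon^3}+Ce^{-\varepsilon/6}. \tag{8}$$
*In particular, $\bar\delta_T(\varepsilon)\le C\ell^7\varphi(\varepsilon)$.*

*Proof of (7).* We may assume $\theta\le1$, so that $\rho\le1$. Let $n=\lceil1/\rho\rceil$. Then $n\rho\le2$ and $n\le2R^4/\theta^2$. So Lemma 4.4 applies to every block $I$ of at most $n$ rounds with some $\Sigma=\Sigma_k\le CR^2\ell^2$.

Fix events $A_t$. In either run, condition on the past at the start of $I$, and let $x$ be the state at that time. Let $N_I$ be the conditional expected number of $t\in I$ with $w^{t+1}\in A_{t+1}$.

Apply (4) to one input and an indicator. It shows that the square root of the probability of $w^{t+1}\in A_{t+1}$, given the past at time $t$, is within $\sqrt\rho$ of $\sqrt{h_t(x_t)}$. Next apply Minkowski's inequality, and then (4) to $H_I$, using (5) and Lemma 4.3. This gives
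$$\big|\sqrt{N_I}-\sqrt{V_I(x)}\big|\le\sqrt{|I|\rho}+\Sigma\sqrt{e^{|I|\rho}-1}\le C\Sigma\sqrt{|I|\rho}. \tag{9}$$

Put $\bar P=T^{-1}\sum_{t=1}^TP(w^t\in A_t)$, and define $\bar P'$ in the same way. We claim that
$$\big|\sqrt{\bar P}-\sqrt{\bar P'}\big|\le\gamma:=C\Sigma\sqrt\rho. \tag{10}$$
If $T\le n$, both runs start from the same state, and (9) gives the claim.

Otherwise, split the rounds into at most $2T/n$ blocks. By (9) and (6), $\sqrt{N_I}$ is always within $C\Sigma$ of the fixed number $\sqrt{V_I(x_0)}$. The same is then true of $\sqrt{\mathbb EN_I}$, in both runs. The triangle inequality in $\ell_2$ over the blocks bounds the left side of (10) by $C\Sigma\sqrt{2/n}$, which proves the claim.

From (10) we get $\bar P-\bar P'\le2\gamma$ and
$$\bar P\le\big(\sqrt{\bar P'}+\gamma\big)^2\le e^\varepsilon\bar P'+\frac{\gamma^2}{1-e^{-\varepsilon}}.$$
Since $\gamma\le C\theta\ell^2$ and the events were arbitrary, (7) follows.

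*Proof of (8).* Put $\zeta=\varepsilon/42$, $n=\lceil\zeta/\rho\rceil$ and $\lambda=\min\{1,\zeta/R^2\}$. Split the rounds into blocks of length $n$, the last possibly shorter. Fix a block and condition on the pasts of two independent neighboring runs, with states $x$ and $x'$. Apply Lemma 4.2 to the first run, starting the auxiliary process at $x'$.

Call round $t$ *bad* if $\|g_t\|^2>\zeta$. The block has at most $R^4/\zeta^2$ bad rounds. (If $\lambda=1$, it has none.)

Fix a round $t$ of the block and an event $A$. Use the shifts $v_k=\lambda g_k$ for $k<t$. In round $t$, use $v_t=g_t$ if $t$ is not bad and $v_t=0$ otherwise. The squared shifts sum to at most $2\zeta$. Unless $t$ is bad, the inputs $Y+v$ drive $x'$ to exactly the shared iterate $w^{t+1}$ of the first run.

Let $\mathcal A$ be the set of input sequences that drive $x'$ to a shared iterate in $A$ at time $t+1$. Put $Q=\Pr[Y+v\in\mathcal A]$ and $Q'=\Pr[Y'\in\mathcal A]$, where $Y'$ is the input of the second run. Apply (3) twice, passing through $\Gamma$. By Lemma 4.3 and $n\rho\le\zeta+2$,
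$$Q^4\le e^{9n\rho+12\zeta}Q'\le e^{\varepsilon/2+18}Q'.$$
If $Q>e^\varepsilon Q'$, this forces $Q\le e^{6-\varepsilon/6}$. Removing the conditioning, we obtain
$$\delta_{t+1}(\varepsilon)\le\Pr[t\text{ is bad}]+e^{6-\varepsilon/6}.$$
The first block has no bad rounds, because there $x=x'$. There are at most $T/n\le T\rho/\zeta$ other blocks. So the fraction of bad rounds is at most $R^4\rho/\zeta^3$, which proves (8).

For the last assertion, use (7) when $\varepsilon\le24\ell$. For larger $\varepsilon$, use (8) and $e^{-\varepsilon/6}\le\theta^2e^{-\varepsilon/12}\le C\theta^2/\varepsilon^3$. ∎

Theorem 4.1 bounds the advantage of any membership test by about the advantage available from $R^4$ fully observed rounds. The bound does not involve $T$, $d$ or the dimensions of the heads.

#### 4.4.2 Gaussian Guarantees

We use fully adaptive composition for GDP [17, 18] in the following form. Consider two sequences of conditionally Gaussian vectors with identity covariance. Suppose that, along every history, the squared distances between their conditional means sum to at most $\mu^2$. Then their laws satisfy the $\mu$-GDP inequality.

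**Theorem 4.2 (One Iterate and the Noisy Average).**

(a) *For any $R>0$, the iterate $w^T$ is $\min\{2\sqrt T/\sigma,\ R+2/\sigma\}$-GDP.*

(b) *For $n\le T$ and a fresh standard Gaussian $Z$, the release*
$$\hat w=\frac1n\sum_{t=T-n+1}^Tw^t+sZ$$
*is $(2\sqrt n/\sigma+2Rn^{-1/4})$-GDP. With $n=\min\{T,\lceil(R\sigma)^{4/3}\rceil\}$, it is $5(R^2/\sigma)^{1/3}$-GDP.*

*Proof.* Condition on all sampling coins. The conditional means of the inputs are then functions of the earlier inputs, and they differ between the runs by at most $2/\sigma$. So the whole trajectory is $(2\sqrt T/\sigma)$-GDP. Given both pasts, the means before the last noise differ by at most $R+2/\sigma$. This proves (a).

For (b), condition also on both pasts at time $T-n$. Apply Lemma 4.2 to the first run with $\lambda=n^{-1/2}$, starting the auxiliary process at the state of the second run. Set
$$\tilde Y_t=Y_t+\lambda g_t,\qquad \tilde Z=Z+\frac1n\sum_{t=T-n+1}^T(w^t-\tilde w^t).$$
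Since $\|w^{t+1}-\tilde w^{t+1}\|\le\|g_t\|$, we have $\|\tilde Z-Z\|\le R/\sqrt{\lambda n}$.

The first release is the same function of $(\tilde Y,\tilde Z)$ as the second is of $(Y',Z)$. Along every history, the conditional means of these two sequences differ in total Euclidean norm by at most
$$2\sqrt n/\sigma+R\sqrt\lambda+R/\sqrt{\lambda n}.$$
This gives the first bound. The second follows by substitution, or from the trajectory bound when $n=T$. ∎

## 5 Tightness Analysis

In this section we take $p=1$, $\frac32\le\eta L\le2$ and $\eta B\ge2D$, and we let $R$ exceed a large absolute constant. Thus the step size is of order $1/L$, and $B$ is at least of the order $LD$ that is natural for quadratic losses. Note that $R^2/\sigma\le\theta\le2R^2/\sigma$.

Each lower bound asserts the existence of domains and neighboring datasets satisfying Assumptions 3.1–3.3. We rescale so that $\eta=s=1$. Then $B=M/\sigma\ge2R$.

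### 5.1 A Recording Head

Let the shared parameter $y$ and all heads lie in $[-r,r]$, where $300\le r\le R/4$, and start them at zero. Give every client the loss $\frac12(y-b_tu)^2$ plus a linear term in $y$. Let the linear terms average to $-ay$. All heads keep a common value $u_t$, and
$$y_{t+1}=\Pi(b_tu_t+a+Z_t),\qquad u_{t+1}=\Pi(u_t+\Delta_t),\qquad \Delta_t=b_t(y_t-b_tu_t). \tag{11}$$

We always take $0<b_t\le1/100$. Any two values $a,a'\in[-1,1]$ with $|a-a'|\le1/\sigma$ arise from neighbors. Indeed, give everyone the term $-(a+a')y/2$, and give one client the additional term $\mp M(a-a')y/2$. These losses are $\frac32$-smooth, and their shared gradients are at most $R+M/(2\sigma)\le B$.

**Lemma 5.1 (Drift of the Head).** *Let $m\ge1$ and $0<a\le1$. Suppose that $b_t=b$ for the $n$ rounds starting at $t_0$, where $b\sqrt n\le r/(100m)$. Given the past, with probability at least $1-2e^{-2m^2}$,*
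$$\sum_{t=k}^{k'-1}\Delta_t\ge\frac{ab}2(k'-k)-\frac r8\qquad\text{for all }t_0\le k\le k'\le t_0+n. \tag{12}$$
*This holds for any adapted sequence $u_t\in[-r,r]$. Under the head update in (11), it implies*
$$u_{k'}\ge\min\{r,\ u_{t_0}+ab(k'-t_0)/2\}-r/8. \tag{13}$$

*Proof.* The function $x\mapsto\mathbb E\Pi(x+Z)$ is odd. On $|x|\le r/2$ its derivative lies in $[1-\kappa,1]$, where $\kappa=e^{-r^2/8}$. So for $t_0<t<t_0+n$,
$$\Delta_t=b(a+e_t+\xi_t)+b^2(u_{t-1}-u_t),\qquad |e_t|\le\kappa(br+a).$$
Given the past, $\xi_t$ is a centered $1$-Lipschitz function of $Z_{t-1}$, and hence is $1$-sub-Gaussian. By the maximal Azuma inequality, all partial sums of the $\xi_t$ are at most $2m\sqrt n$ in absolute value, except with probability $2e^{-2m^2}$.

The terms $b^2(u_{t-1}-u_t)$ telescope, and $\Delta_{t_0}\ge ab/2-3br$. The sum in (12) therefore falls short of $ab(k'-k)/2$ by at most
$$3br+2b^2r+n\kappa b^2r+4bm\sqrt n\le r/8,$$
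where we used $r^2\kappa\le3$. Iterating $u_{t+1}\ge\min\{r,u_t+\Delta_t\}$ gives (13). ∎

Given $0<a\le1$ and $1\le m\le R/1200$, we choose $r=\min\{R/4,\ 400m^2/a\}$, so that $r\ge300m$. We use two couplings:
$$n_1=\Big\lceil\Big(\frac{400m}a\Big)^2\Big\rceil,\quad b_1=\frac{4r}{an_1};\qquad n_2=\min\Big\{n_1,\Big\lfloor\Big(\frac{r^2}{300m^2}\Big)^2\Big\rfloor\Big\},\quad b_2=\frac{3m}r.$$
Both pairs satisfy the hypotheses of Lemma 5.1. Each of the following statements therefore fails with probability at most $2e^{-2m^2}$.

- **Recording.** After $n_1$ rounds with $b_1$, from any state, $u\ge7r/8$.
- **Reading.** During $n_2$ rounds with $b_2$, started from $u\ge7r/8$, we always have $u\ge3r/4$, and so $b_2u\ge2m$.

The mirrored statements hold for $-a$.

### 5.2 Tightness for the Quadratic Case

**Theorem 5.1 (Matching Lower Bounds).** *Let $0\le\varepsilon\le cR^2$ and $T\ge C\sigma^2(1+\varepsilon)$. Each of the following is attained by quadratic losses with a scalar shared parameter and scalar heads.*

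(a) *With cyclic losses, $\bar\delta_T(\varepsilon)\ge c\,\varphi(\varepsilon)$.*

(b) *With cyclic losses, $\delta_T(\varepsilon)\ge\frac12$.*

(c) *With full-batch losses, $\bar\delta_T(0)\ge c\min\{1,\theta\}$.*

(d) *With full-batch losses, if $\theta\ge C$ and $T\ge n+C\sigma^2\theta^{2/3}$, the noisy average of the last $n$ iterates is not $c\theta^{1/3}$-GDP.*

*Proof.* Alternate $n_1$ recording rounds with $n_2$ reading rounds. After a reading round, the event $y>0$ has probability at least $1-5e^{-2m^2}$ under $a$, and at most $5e^{-2m^2}$ under $-a$. Take $m^2=\varepsilon+2$. Each such iterate then has $\delta_t(\varepsilon)\ge\frac12$ between the two runs. For $T\ge2n_1$, the reading rounds form a fraction at least $n_2/(4n_1)$ of all rounds. Hence, between $a$ and $-a$,
$$\bar\delta_T(\varepsilon)\ge c\min\Big\{1,\frac{R^4a^2}{(\varepsilon+2)^3}\Big\}. \tag{14}$$
Here we used that $r^4a^2/m^6\ge1$ when $r=400m^2/a$.

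For $a=1/(2\sigma)$ the two runs are neighbors. This proves (a) for $\varepsilon\ge1$. Shifting the cycle so that round $T-1$ is the first of a reading phase proves (b).

For $\varepsilon<1$, take
$$k=\max\{1,\lfloor1/\max\{\varepsilon,\theta\}\rfloor\},\qquad a=k/(2\sigma)\le1.$$
The values $a$ and $-a$ are joined by $k$ neighboring pairs, and $k\varepsilon\le1$. Chaining the privacy inequalities shows that $\bar\delta_T(1)$ between the endpoints is at most $e$ times the sum of $\bar\delta_T(\varepsilon)$ over these pairs. By (14) at level $1$, some pair has
$$\bar\delta_T(\varepsilon)\ge c\min\{1/k,\ k\theta^2\}\ge c\,\varphi(\varepsilon).$$
This completes (a).

For the full-batch statements, note that $b_1/b_2\ge r^2a/(400^2m^3)$. So $b_1\ge b_2$ whenever
$$R^2a\ge1600^2m^3. \tag{15}$$
In that case, use $b_t=b_1$ in every round. For each $t\ge n_1$, the recording statement gives $b_1u_t\ge2m$, except with probability $2e^{-2m^2}$.

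For (c), take $m^2=2$, $k=\lceil C/\theta\rceil$ and $a=k/(2\sigma)$. Then (15) holds, and $a\le1$ because $R$ is large. The runs for $a$ and $-a$ have $\delta_t(0)\ge\frac12$ for all $t>n_1$. By the triangle inequality, one of the $k$ neighboring pairs has $\bar\delta_T(0)\ge1/(4k)$.

For (d), take $a=1/(2\sigma)$ and $m=c\theta^{1/3}$, so that (15) holds. Put $\nu=b_1r\ge3m$. For $t\ge n_1$, splitting on the event $u_t\ge7r/8$ gives
$$\mathbb E(\nu/2-y_{t+1})_+\le\mathbb E(-m-Z)_++4\nu e^{-2m^2}\le5\nu e^{-m^2/2}.$$
By convexity and Markov's inequality, the average is at least $\nu/4$, except with probability $20e^{-m^2/2}$. So the noisy average has the sign of $a$, except with probability $21e^{-m^2/4}$. By symmetry, its GDP parameter is at least $cm$. ∎

Part (a) matches Theorem 4.1. Its range $\varepsilon\le cR^2$ is natural, since Theorem 4.2(a) forces Gaussian decay beyond order $R^2$. Part (b) shows that, for cyclic losses, the random round cannot be replaced by a prescribed one.

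### 5.3 Tightness of Composition for the Full-Batch Case

The noise itself can trigger a rare reading of the head. This removes the need for a schedule.

**Theorem 5.2 (No Gaussian Amplification).** *Let $\mu_T=\min\{\sqrt T/\sigma,R\}$, and suppose that $\mu_T\ge C\sqrt{\log(2\sigma)}$. There are full-batch losses with $d=2$ and scalar heads for which neither $w^T$ nor $(\tau,w^\tau)$ is $c\mu_T$-GDP. For both releases, the Rényi divergence of every order $\alpha\ge20$ is at least $c\mu_T^2$.*

*Proof.* Take $a=1/(2\sigma)$ and $m=c\mu_T$, with $r,n_1,b_1$ as above. Choose the constants so that $m$ is large and
$$R\ge1200m,\qquad n_1+1\le T/2,\qquad n_1\le e^{m^2/3200}.$$
Use $b_t=b_1$ throughout. Add a shared coordinate $z\in[-r,r]$, started at zero. Add to every loss the convex term
$$\tfrac14z^2+\tfrac14(z-q(u))_+^2,\qquad q(u)=m\Big(\frac14+\frac u{5r}\Big).$$
Note that $q\ge m/20$ on $[-r,r]$. The smoothness, gradient and diameter bounds still hold. The recursion for $y$ is unchanged, and with independent standard Gaussians $Z_t'$,
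$$z_{t+1}=\Pi\big(\tfrac12\min\{z_t,q(u_t)\}+Z_t'\big),\qquad u_{t+1}=\Pi\Big(u_t+\Delta_t+\frac m{10r}(z_t-q(u_t))_+\Big).$$

*The extra push on the head is small.* Put $\zeta=m/40$ and $o_t=(z_t-2\zeta)_+$. Then $o_{t+1}\le o_t/2+(Z_t'-\zeta)_+$. Over any $n_1$ consecutive rounds,
$$\sum_to_t\le2r+2W,\qquad W=\sum_t(Z_t'-\zeta)_+.$$
We have $\mathbb Ee^{\zeta(Z-\zeta)_+}\le1+\frac12e^{-\zeta^2/2}$ and $n_1\le e^{\zeta^2/2}$. Hence $\Pr[W>80m]\le2e^{-2m^2}$. Outside this event, the total push is at most $m(r+80m)/(5r)\le r/8$.

Fix $t>n_1$. Apply (12), or its mirror image, to the $n_1$ rounds that produce $u_{t-1}$. Except with probability $4e^{-2m^2}$:

- under $a$, we have $u_{t-1}\ge3r/4$, and so $q(u_{t-1})\ge0.4m$;
- under $-a$, we have $u_{t-1}\le-3r/4$, and so $q(u_{t-1})\le0.1m$.

*The distinguishing event.* Under $-a$,
$$P'(z_t\ge m)\le4e^{-2m^2}+\Phi(-0.95m)\le5e^{-0.45m^2}.$$
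The negative part of $z$ satisfies $z_{k+1}^-\le z_k^-/2+(Z_k')^-$. So $\mathbb Ez_k^-\le1$, and $z_{t-2}\ge-2$ with probability at least $\frac12$. If in addition $Z_{t-2}'\ge0.4m+1$, $Z_{t-1}'\ge0.8m$ and $q(u_{t-1})\ge0.4m$, then $z_t\ge m$. Hence, under $a$ and for large $m$,
$$P(z_t\ge m)\ge\tfrac12\Phi(-0.4m-1)\Phi(-0.8m)-4e^{-2m^2}\ge2e^{-0.41m^2}.$$

Take $A=\{z_T\ge m\}$ for the first release and $A=\{\tau>n_1,\ z_\tau\ge m\}$ for the second. In both cases $P(A)\ge e^{-0.41m^2}$ and $P'(A)\le5e^{-0.45m^2}$. As $m\to\infty$,
$$\Phi^{-1}(P(A))-\Phi^{-1}(P'(A))\ge\big(\sqrt{0.9}-\sqrt{0.82}-o(1)\big)m,$$
which exceeds $m/25$ for large $m$. The Rényi divergence of order $\alpha\ge20$ is at least
$$\frac\alpha{\alpha-1}\log P(A)-\log P'(A)\ge m^2/100. \qquad ∎$$

Theorem 5.2 shows that the elementary bound of Theorem 4.2(a) is optimal up to a constant in this range. The gap from the case without heads can be unbounded. For example, take $R=\sigma^{1/4}$ and $T\ge\sigma^3$, and let $\sigma\to\infty$. Without heads, the GDP parameter tends to zero. With heads, its worst case tends to infinity, although the advantage of every test on a random round still tends to zero.

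## 6 Conclusion

In this paper, we analyzed what a released shared model reveals when the task-specific heads are trained without noise. The heads can store the hidden trajectory, and this defeats Gaussian amplification by iteration even for smooth convex losses. They can reveal what they store only rarely. As a result, a random round has a polynomial privacy profile with effective horizon $R^4$, and a noisy average has a Gaussian one.

Our upper bounds hold for every sampling rate, while our lower bounds use full participation and steps of order $1/L$. For full-batch losses, we have determined the testing advantage and the GDP parameter. Whether these losses also attain the tail $\theta^2/(\varepsilon+\varepsilon^3)$ remains open.

## References

[1] H. Wu, C. Chen, L. Wang. A theoretical perspective on differentially private federated multi-task learning. arXiv:2011.07179, 2020.

[2] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

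[3] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.

[4] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

[5] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[6] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.

[7] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS, 2021.

[8] A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, Z. S. Wu. Personalization improves privacy-accuracy tradeoffs in federated learning. ICML, 2022.

[9] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

[10] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

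[11] Y. Sun et al. Convergent differential privacy analysis for general federated learning. arXiv:2408.15621, 2024.

[12] T-H. H. Chan, H. Xie, M. Zhao. Privacy amplification by iteration for ADMM with (strongly) convex objective functions. arXiv:2312.08685, 2023.

[13] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[14] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

[15] M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields, 2011.

[16] M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab., 2005.

[17] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

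[18] A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. ICLR, 2023.
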